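# Forbidden sampling sets of multi-output linear systems and the gap between periodic and aperiodic sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite set of sampling instants is forbidden for a linear plant if the corresponding output samples do not determine the state. We characterize the families of sets of bounded size that occur as the forbidden sets of a multi-output plant. They are exactly the families that are closed under subsets and translations and are defined by exponential-polynomial equations. We also determine all the possible values of three integers: the least number of aperiodic samples that determine the state, the least number of periodic samples that do so with the best period, and the degree $m$ of the minimal polynomial. In particular, three aperiodic samples may suffice while every period requires about $m/2$. Finally, it is undecidable whether a rational multi-output plant has a forbidden set of 13 integer instants. The plants with a large gap have many outputs and repeated poles. There is no gap when the poles are rationally independent.

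## 1. Introduction

When the sampling period of a linear plant is allowed to vary, the output can still be computed from a finite number of earlier inputs and outputs. Fúster-Sabater and Guillén [1] built such a difference model for single-output plants. It is valid when a certain determinant, which depends on the sampling instants, does not vanish. They studied the forbidden instants geometrically for orders two and three, enlarging the safe intervals of Troch [2]. They also observed that the aperiodic case contains situations with no periodic counterpart.

Their work leads to three questions:

- (a) Which sets of instants can be the forbidden ones?
- (b) Can one decide from the plant whether a forbidden choice exists?
- (c) How much shorter can the model be with aperiodic sampling than with the best constant period?

For a single output the answer to (c) is that nothing is gained, since $n$ samples are needed to determine a state of dimension $n$ in both cases. This paper treats plants with any number of outputs.

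Most earlier results are sufficient conditions for observability after sampling. The periodic one is due to Kalman, Ho and Narendra [3], and irregular samples are treated in [2, 4, 5]. Park and Sahai [6] use irregular sampling to remove resonances of the poles with a given period, but a change of period removes these as well. For $h_2$ and $h_\infty$ performance, little is gained by leaving constant periods [7]. Observability is decidable when the samples on a clock grid are selected by a finite automaton [8].

The closest precedent for (c) that we know is the lacunary interpolation of Surányi and Turán [9]. Consider $y^{(6)}=0$ with $y$ and $\ddot y$ measured. The solution $3t^5-10t^3+7t$ is invisible at $-1,0,1$, so three equally spaced samples never suffice. Three unequally spaced samples do.

Our answers are as follows.

**(a)** For sets of bounded size, the obvious necessary conditions are sufficient (Theorem 1). This gives a complete description for plants with real poles. For example, every symmetric translation-invariant polynomial equation in $N$ instants can be the exact condition for $N$ samples to fail.

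**(b)** If the instants are integers, no algorithm exists, even for 13 samples and nilpotent rational dynamics (Theorem 2).

**(c)** Let $\nu_a\ge2$ be the least number of arbitrary samples that determine the state, and let $\nu_p$ be the least number of equally spaced samples that do so. If $m$ is the degree of the minimal polynomial, then
$$
\nu_a\le\nu_p\le m+1-\Big\lceil\frac{m-1}{\nu_a-1}\Big\rceil ,
$$
and every triple satisfying these inequalities occurs (Theorem 3). Thus $\nu_a=3$ is compatible with arbitrarily large $\nu_p$. One plant then defeats all periods at once.

Definitions and quoted results are collected in §2. Questions (a), (b) and (c) occupy §§3, 4 and 5, and §6 lists what remains open.

## 2. Basic assumptions

We consider real systems
$$
\dot x=Ax+Bu,\qquad y=Cx, \tag{1}
$$
of order $n\ge1$, with $p$ outputs, under the following conditions:

- (i) all the outputs are sampled at the same instants $t_0<t_1<\cdots$;
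- (ii) the input passes through a zeroth-order hold.

A pair $(A,C)$ is called a *plant* if it is observable. Its *poles* are the eigenvalues of $A$, and its *free outputs* are the functions $Ce^{At}x$.

A finite set $S\subset\mathbb R$ is *forbidden* for a pair if some $x\ne0$ satisfies $Ce^{At}x=0$ for all $t\in S$. Otherwise it is *allowed*. Distinct instants $t_1,\dots,t_j$ form a forbidden set exactly when
$$
\Delta_j(t_1,\dots,t_j)=\det\sum_{i=1}^{j}e^{A't_i}C'Ce^{At_i}=0, \tag{2}
$$
where the prime denotes transposition.

Three facts follow at once from the definition:

- A pair with an allowed set is a plant.
- A set is forbidden for a direct sum of pairs exactly when it is forbidden for one of them.
- Replacing $A$ by $A-\sigma I$ does not change the forbidden sets. All our examples can therefore be made asymptotically stable.

**The two indices.** Let $\nu_a$ be the least size of an allowed set. Let $\nu_p$ be the least $\nu$ such that $\{0,T,\dots,(\nu-1)T\}$ is allowed for some $T>0$.

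Let $\mu$ be the minimal polynomial of $A$, of degree $m$. Each component of a free output lies in the $m$-dimensional space $E$ of solutions of $\mu(d/dt)\varphi=0$. Call $T>0$ *regular* if $\lambda\mapsto e^{\lambda T}$ is injective on the poles. All but countably many $T$ are regular. For these, evaluation at $0,T,\dots,(m-1)T$ is an isomorphism of $E$ onto $\mathbb R^m$, by the confluent Vandermonde determinant. Hence
$$
\nu_a\le\nu_p\le m .
$$
Also, $\nu_a=1$ if and only if $\nu_p=1$.

**The input-output model.** If $\{t_{k-N},\dots,t_{k-1}\}$ is allowed, then $x(t_{k-N})$ is a linear function of the inputs and outputs at those instants. Therefore
$$
y_k=\sum_{i=1}^{N}F_i^k\,y_{k-i}+\sum_{i=1}^{N}G_i^k\,u_{k-i}, \tag{3}
$$
with matrices that depend only on the last $N$ sampling periods. This is the multi-output form of the model of [1]. For $N=\nu_a\ge2$ the analytic function $\Delta_N$ is not identically zero. So almost every choice of $N-1$ periods, repeated cyclically, makes all the windows allowed.

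Conversely, suppose that the poles are real and that (3) holds for all $k\ge N$ and all initial states. A free output that vanishes on one window then vanishes at every later sample. A nonzero element of $E$ has at most $m-1$ real zeros in this case, so every window is allowed. For real poles, then, $\nu_a$ and $\nu_p$ are exactly the shortest lengths of the aperiodic and periodic models.

**Dual description.** We shall specify a pair by a finite-dimensional real space $Z\neq0$, a linear operator $D$ on $Z$, and a subspace $Z_0\subset Z$. The states are the linear functionals on $Z$, the matrix $A$ is the transpose of $D$, and the outputs are the values of the state on a basis of $Z_0$. Then
$$
S\text{ is allowed}\iff Z_S:=\sum_{t\in S}e^{tD}Z_0=Z. \tag{4}
$$

We shall use three known results.

**(V)** *(Hermite interpolation.)* If the $c_i\in\mathbb C$ are distinct and $\sum k_i\ge m$, then the series $z^je^{c_iz}$, $0\le j<k_i$, span $\mathbb C[z]/(z^m)$.

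**(M)** *(Macaulay [10].)* If $l$ forms of positive degrees $d_1,\dots,d_l$ in $l$ variables have no common complex zero except the origin, then their ideal contains every form of degree $1+\sum(d_i-1)$.

**(S)** *(Sun [11], refining Matiyasevich's theorem.)* No algorithm decides whether a polynomial in 11 variables with integer coefficients has an integer zero.

## 3. Realization technique

### 3.1 Necessary conditions

An *exponential polynomial* in $t_1,\dots,t_j$ is a finite sum of products $\varphi_1(t_1)\cdots\varphi_j(t_j)$, where each $\varphi_i$ is a real solution of a homogeneous linear differential equation with constant coefficients.

Fix $M\ge1$, and let $\mathcal F$ be the family of forbidden sets of a plant that have at most $M$ elements. It has the following properties.

- **(F1)** $\mathcal F$ contains the empty set and all subsets of its members.
- **(F2)** $\mathcal F$ contains all translates of its members.
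- **(F3)** For each $1\le j\le M$ there is an exponential polynomial $F_j$ such that distinct instants $t_1,\dots,t_j$ form a member of $\mathcal F$ exactly when $F_j(t_1,\dots,t_j)=0$.

The first two are immediate, and (2) gives the third.

We prove the converse in two steps. First we show that a nonlinear invariant set of states can be replaced by a linear system. Then we construct a set of states whose outputs vanish on the members of $\mathcal F$.

### 3.2 From an invariant set of states to a linear system

The passage to forms of higher degree is the lifting of Brockett [12]. Its combination with the Nullstellensatz, to test whether a subspace meets a variety, appears for instance in [13].

**Lemma 1.** *Let $(A,C)$ be a pair on $\mathbb R^l$, and let $\Gamma$ be a nonempty set of nonzero states that is invariant under every $e^{At}$. Let $X$ be the Zariski closure of $\{[x]:x\in\Gamma\}$ in complex projective space. Then there is a pair for which a finite set $S$ is forbidden exactly when*
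$$
\text{some }[x]\in X\text{ satisfies }Ce^{At}x=0\text{ for all }t\in S. \tag{5}
$$

*Proof.* Let $I$ be the ideal generated by the real forms that vanish on $\Gamma$. Since $\Gamma$ is real, the complex projective zero set of $I$ is $X$. Choose $\delta\ge1$ such that $I$ is generated in degrees at most $\delta$, and put $d=l(\delta-1)+1$.

Let $Z$ be the space of real forms of degree $d$, modulo those in $I$. It is nonzero. By the invariance of $\Gamma$, the formula
$$
(e^{tD}G)(x)=G(e^{At}x)
$$
defines a one-parameter group on $Z$. Let $Z_0$ be spanned by the products of a component of $Cx$ with a form of degree $d-1$.

Given $S$, let $J$ be the ideal generated by $I$ and by the components of $Ce^{At}x$, $t\in S$. Then $Z_S$ is the image in $Z$ of the part of $J$ of degree $d$.

If (5) holds, evaluation at $x$ is a nonzero complex-valued functional on $Z$ that vanishes on $Z_S$. Hence $S$ is forbidden.

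If (5) fails, the forms of degree $\delta$ in $J$ have no common projective zero. The same is then true of $l$ general linear combinations of them. By (M), the complexification of $J$ contains every form of degree $d$, so $J$ contains every real one. Hence $Z_S=Z$. ∎

Note that $d$ does not depend on $S$.

### 3.3 States whose output vanishes at prescribed instants

Let $\mathcal F$ be a family of sets with at most $M$ elements that satisfies (F1)–(F3). If $\mathcal F=\{\emptyset\}$, the plant $\dot x=0$, $y=x$ realizes it. Assume from now on that $\mathcal F$ has a nonempty member.

Choose a real square matrix $L$ such that every one-variable factor occurring in the $F_j$ is a linear combination of entries of $e^{-Lt}$. Add to $L$, as a direct summand, either the scalar $1$ or a nilpotent Jordan block of size two. Then $t\mapsto e^{Lt}$ is injective, and
$$
F_j(t_1,\dots,t_j)=P_j(e^{-Lt_1},\dots,e^{-Lt_j}) \tag{6}
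$$
for some multilinear form $P_j$.

Let $U$ be the space of couples $(H,c)$, where $H$ is a real matrix of the size of $L$ and $c$ is a real number. Define
$$
A_1(H,c)=(LH,0),\qquad C_1(H,c)=H-cI,\qquad v(s)=(e^{-Ls},1).
$$
Since $C_1e^{A_1t}(H,c)=e^{Lt}H-cI$, we have on the complexification $U_{\mathbb C}$
$$
\ker C_1e^{A_1t}=\mathbb C\,v(t),\qquad e^{A_1t}v(s)=v(s-t). \tag{7}
$$
Moreover, $v(s)$ and $v(s')$ are not proportional when $s\ne s'$.

Fix $j\ge1$ such that $\mathcal F$ has a member of size $j$. On $U^{\otimes j}$ take the transition matrix $(e^{A_1t})^{\otimes j}$ and the output matrix $C_1^{\otimes j}$. Put
$$
\Gamma_j=\{v(s_1)\otimes\cdots\otimes v(s_j):\ s_1,\dots,s_j\text{ distinct},\ \{s_1,\dots,s_j\}\in\mathcal F\}.
$$
This set is invariant by (F2) and (7). Let $\Sigma_j$ be the pair that Lemma 1 provides. By (7), every member of $\mathcal F$ of size $j$ is forbidden for $\Sigma_j$.

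We must check that the Zariski closure has introduced no forbidden set outside $\mathcal F$. Let $Y_j\subset\mathbb P(U_{\mathbb C})^j$ be the closure of the set of tuples $([v(s_1)],\dots,[v(s_j)])$ that occur in $\Gamma_j$. The Segre map is a closed embedding, so the variety $X$ of Lemma 1 is the image of $Y_j$.

Suppose that $S=\{t_1,\dots,t_r\}$, with $r\geq 1$, is forbidden for $\Sigma_j$. Then some $([u_1],\dots,[u_j])\in Y_j$ satisfies
$$
\bigotimes_{i=1}^{j}C_1e^{A_1t}u_i=0\qquad(t\in S).
$$
A tensor product vanishes only when a factor does. By (7), for each $a\le r$ there is an index $i_a$ with $[u_{i_a}]=[v(t_a)]$. These indices are distinct, so $r\le j\le M$.

Write $(H_i,c_i)$ for the homogeneous coordinates of the $i$th factor, and consider the equation
$$
P_r(H_{i_1},\dots,H_{i_r})=0. \tag{8}
$$
It is homogeneous in each factor. By (F1), (F3) and (6), it holds at all the tuples whose closure is $Y_j$. Therefore it holds on $Y_j$. At our point it says that $F_r(t_1,\dots,t_r)=0$, so $S\in\mathcal F$.

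The direct sum of the $\Sigma_j$ thus has exactly the forbidden family $\mathcal F$. It is a plant, because every set of $M+1$ instants is allowed.

### 3.4 Main result

**Theorem 1.** *Let $M\ge1$, and let $\mathcal F$ be a family of subsets of $\mathbb R$ with at most $M$ elements each. The following are equivalent:*

- *(a) $\mathcal F$ consists of the forbidden sets of size at most $M$ of some plant;*
- *(b) $\mathcal F$ consists of all the forbidden sets of some plant;*
- *(c) $\mathcal F$ satisfies (F1), (F2) and (F3).*

*In (b), the matrix $A$ can be taken nilpotent if the $F_j$ are polynomials. It can be taken with real eigenvalues if the $F_j$ have only real exponents, and also diagonalizable if they are linear combinations of real exponentials.*

*Proof.* Clearly (b) implies (a). Section 3.1 shows that (a) implies (c), and §3.3 shows that (c) implies (b). In each special case $L$ can be chosen with the stated property. The property is preserved by tensor powers, the induced action on forms, quotients, transposition and direct sums. ∎

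A plant with real poles has no forbidden set of size $m$. The forbidden families of such plants are therefore exactly the families of bounded size that satisfy (F1)–(F3) with real exponents.

## 4. Choice of the sampling instants on a clock grid

In a digital implementation the instants are multiples of a clock period, which we take as the unit. Theorem 1 suggests that locating the forbidden choices amounts to solving arbitrary Diophantine equations. To prove this we need a construction that an algorithm can carry out. Hilbert's tenth problem has been encoded in other matrix problems, for instance in [14].

Let $P\in\mathbb Z[x_1,\dots,x_{11}]$. Substitute
$$
x_i=t_{i+1}-t_0-(i+1)(t_1-t_0)\qquad(i=1,\dots,11),
$$
and let $F(t_0,\dots,t_{12})$ be the product of the resulting polynomial over all permutations of the 13 variables. Then $F$ is symmetric and invariant under translations.

An integer zero of $F$ gives an integer zero of $P$. Conversely, an integer zero of $P$ gives the zero
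$$
t_0=0,\qquad t_1=w,\qquad t_{i+1}=x_i+(i+1)w
$$
of $F$. Its coordinates are distinct when the integer $w$ is large.

For a set $S$ of 13 instants put $\pi_S(t)=\prod_{s\in S}(t-s)$. Express $F$ in the elementary symmetric functions and homogenize. This produces an integer form $\Phi$, of some degree $\delta\ge1$, in the 14 coefficients of a polynomial $\pi$ of degree at most 13, such that $\Phi(\pi_S)=F(S)$.

Let $Z$ be the space of all real forms of degree $\delta$ in those coefficients, and put
$$
(e^{tD}G)(\pi)=G(\pi(\cdot+t)),\qquad Z_0=\{\pi(0)\,G:\ \deg G=\delta-1\}+\mathbb R\,\Phi .
$$
The operator $D$ is nilpotent. The corresponding matrices $A$ and $C$ are rational and can be computed from $P$.

The 13 linear forms $\pi\mapsto\pi(t)$, $t\in S$, have common kernel $\mathbb R\pi_S$. Their multiples therefore span the hyperplane of $Z$ that consists of the forms vanishing at $\pi_S$. The remaining generators of $Z_S$ are the forms $e^{tD}\Phi$, and
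$$
(e^{tD}\Phi)(\pi_S)=F(S-t)=F(S).
$$
By (4), $S$ is forbidden exactly when $F(S)=0$. For 14 instants the evaluations span all the linear forms, so every such set is allowed. The result (S) now gives the following.

**Theorem 2.** *No algorithm decides, for a multi-output plant with rational matrices $A$ and $C$, whether some set of 13 integers is forbidden. This remains true when $A$ is nilpotent and every set of 14 instants is known to be allowed.*

Here $e^A$ is rational. So it is also undecidable whether a rational discrete-time system is observable from every choice of 13 samples. This differs from the decidable problem of [8], which concerns infinite sequences of samples.

## 5. Comparison with the periodic case

Any two instants are equally spaced, so a gap between $\nu_a$ and $\nu_p$ can first appear with three samples. We treat that case by a small explicit plant before turning to the general one.

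### 5.1 Three samples

Let $r\ge2$. In the variables $s,\tau,w$, define
$$
G_t=\prod_{j=0}^{r-1}(s+j\tau-tw)=G_0+wH_t , \tag{9}
$$
where $H_t$ is a form of degree $r-1$. Let $Z$ be the part of degree $3r-3$ of the ideal $(G_0,w)$. Let $Z_0$ consist of the multiples of $G_0$ in $Z$, and let $D=-w\,\partial/\partial s$. This operator is nilpotent and preserves $Z$. The space $e^{tD}Z_0$ consists of the multiples of $G_t$ of degree $3r-3$.

For any $T>0$, evaluation at $(s,\tau,w)=(0,T,1)$ annihilates $G_0,G_T,\dots,G_{(r-1)T}$. It does not annihilate $w^{3r-3}\in Z$. Hence every arithmetic progression of $r$ terms is forbidden.

Now take three distinct instants that lie in no such progression. After a translation they are $0,t,t'$. We claim that $G_0,H_t,H_{t'}$ have no common projective zero.

- At a zero with $w=1$, each of $0,t,t'$ would have the form $s+j\tau$ with $0\le j<r$. This forces $s$ and $\tau$ to be real with $\tau\neq0$, contrary to the choice of the instants.
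- At $w=0$ we have $H_t=-t\,\partial G_0/\partial s$. If $\tau\neq0$, the roots of $G_0$ in $s$ are simple. If $\tau=0$, then $G_0=0$ forces $s=0$.

By (M), the three forms generate every form of degree $3r-4$. Hence the ideal
$$
(G_0,G_t,G_{t'})=(G_0,wH_t,wH_{t'})
$$
contains $Z$, and the three instants are allowed. Since $\dim Z\le\binom{3r-1}{2}$, we have proved the following.

**Proposition 1.** *For every $r\ge2$ there is a plant of order less than $9r^2/2$, with $A$ nilpotent, such that $\nu_a=3$ and $\nu_p>r$. Three instants are forbidden for it exactly when they lie in an arithmetic progression of $r$ terms.*

For example, alternate the periods $kT$ and $(k+1)T$, where $k$ is a positive integer with $2k+1\ge r$. Then (3) holds with $N=3$. The ratio of the two periods can be as close to one as desired.

### 5.2 A restriction on the two indices

Consider any plant with $\nu_a=N\ge2$ and $\nu_p=\nu$, and put
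$$
q=m-\nu+1 .
$$
We show that
$$
\nu-2\le(N-2)\,q. \tag{10}
$$

We may assume that $\nu\ge3$. The allowed $N$-tuples form an open set, so there is an allowed set $\{0,T,t_3,\dots,t_N\}$ with $T$ regular. By the definition of $\nu_p$, some nonzero free output $y$ vanishes at $0,T,\dots,(\nu-2)T$.

The elements of $E$ that vanish at these $\nu-1$ instants form a space of dimension $q$, and every component of $y$ belongs to it. Therefore all the values of $y$ lie in a fixed subspace $V\subset\mathbb R^p$ of dimension at most $q$.

The free outputs
$$
y_j(t)=y(t+jT)\qquad(j=0,\dots,\nu-3) \tag{11}
$$
vanish at $0$ and $T$, and they take their values in $V$.

They are also linearly independent. Since $T$ is regular, there is a least integer $k\ge0$ with $y(kT)\ne0$, and $k\ge\nu-1$. If $c_J$ is the last nonzero coefficient of $\sum c_jy_j$, then the value of this sum at $(k-J)T$ is $c_J\,y(kT)\ne0$.

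Since our set is allowed, evaluation at $t_3,\dots,t_N$ maps the span of the $y_j$ injectively into $V^{N-2}$. This proves (10). Because $\nu-2=m-1-q$, the inequality can also be written
$$
(N-1)\,q\ge m-1. \tag{12}
$$

### 5.3 General construction

Let $2\le N\le\nu\le m$ be integers that satisfy (12), with $q=m-\nu+1$. We construct a plant with these indices.

The idea is to read a polynomial of degree less than $m$ through $q$ taps, at $t,t+\tau,\dots,t+(q-1)\tau$. With sampling period $\tau$ the readings overlap, and $\nu$ samples are needed. With $N$ rationally independent instants, at most two samples overlap, whatever $\tau$ is. The construction combines all the spacings $\tau$ in one system of finite order.

Let $R=\mathbb R[z]/(z^m)$. In the ring $R[\tau,\tau^{-1}]$, say that the elements of $\tau^kR$ have *weight* $k$. Put $\zeta=z/\tau$, and let $D$ be multiplication by $\zeta$. For an integer $d\ge0$ define
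$$
Z_0=\operatorname{span}\{\tau^k(e^z-1)^a:\ 0\le a<q,\ -a\le k\le d\},\qquad Z=\sum_{i=0}^{m-1}D^iZ_0 . \tag{13}
$$
The space $Z$ is invariant under $D$ and is the direct sum of its parts of each weight. We have $D^m=0$ and $D^{m-1}1\ne0$, so the minimal polynomial has degree $m$.

**Lemma 2.** *For every $d\ge0$ and every $T>0$, the set $S=\{0,T,\dots,(\nu-2)T\}$ is forbidden.*

*Proof.* The substitution $\tau=T$ maps $Z$ onto $R$, since it sends $D^i1$ to $z^i/T^i$. It maps $Z_S$ into the span of the series $e^{(j+a)z}$, where
$$
0\le j+a\le(\nu-2)+(q-1)=m-2 .
$$
That span has dimension at most $m-1$. Hence $Z_S\neq Z$. ∎

**Lemma 3.** *Let $S\subset\mathbb R$ be a finite set such that*
$$
\#\{t+a\tau:\ t\in S,\ 0\le a<q\}\ge m\qquad\text{for every complex }\tau\ne0. \tag{14}
$$
*Then $S$ is allowed for all sufficiently large $d$.*

*Proof.* Note that (14) implies $|S|\,q\ge m$.

*Negative weights.* Let $P$ be the subring generated over $\mathbb R$ by $\tau$ and $\zeta$. It is a free $\mathbb R[\tau]$-module with basis $1,\zeta,\dots,\zeta^{m-1}$. It contains the elements
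$$
\delta_a=\Big(\frac{e^{\tau\zeta}-1}{\tau}\Big)^a\qquad(0\le a<q).
$$
The space $Z_0$ is spanned by the $\tau^b\delta_a$ with $0\le b\le d+a$. In particular $Z\subset P$.

Consider the elements $e^{t\zeta}\delta_a$, with $t\in S$ and $a<q$, at a fixed complex value of $\tau$.

- If $\tau\ne0$, they have the same span as the series $e^{(t+a\tau)\zeta}$. By (14) and (V), this span is $\mathbb C[\zeta]/(\zeta^m)$.
- If $\tau=0$, they become $\zeta^ae^{t\zeta}$. These also span $\mathbb C[\zeta]/(\zeta^m)$, by (V) and $|S|\,q\ge m$.

Their coefficient matrix thus has rank $m$ at every complex $\tau$. By the Smith normal form, they generate $P$ as an $\mathbb R[\tau]$-module.

The part of $P$ of negative weight is spanned by the finitely many monomials $\tau^b\zeta^j$ with $0\le b<j<m$. Write each of them as a combination of the $e^{t\zeta}\delta_a$ with polynomial coefficients. Take $d$ at least as large as the degrees of all these coefficients. Then $Z_S$ contains every element of $Z$ of negative weight.

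*Nonnegative weights.* Let $0\le k\le d$, and assume that $Z_S$ contains the parts of $Z$ of weight less than $k$. The part of weight $k$ is spanned by the elements
$$
\tau^kz^i(e^z-1)^a\qquad(0\le a<q,\ 0\le i\le d-k). \tag{15}
$$
It suffices to consider those with $i<|S|$. This is clear if $d-k<|S|$. Otherwise it follows from (V), because the $z^ie^{az}$ with $i<|S|$ and $a<q$ already span $R$.

For $i<|S|$, (V) gives real numbers $\alpha_t$ such that
$$
\sum_{t\in S}\alpha_te^{t\zeta}=\zeta^i+\text{higher powers of }\zeta .
$$
Since $\tau^{k+i}(e^z-1)^a\in Z_0$, the element
$$
\sum_{t\in S}\alpha_te^{tD}\big[\tau^{k+i}(e^z-1)^a\big]
$$
lies in $Z_S$. It equals (15) plus elements of $Z$ of lower weight. Hence (15) lies in $Z_S$, and induction on $k$ gives $Z_S=Z$. ∎

We apply Lemma 3 to two sets.

1. Let $S=\{0,1,\dots,\nu-1\}$. Nonempty finite subsets of $\mathbb C$ satisfy $|X+Y|\ge|X|+|Y|-1$, as one sees by ordering $\mathbb C$ lexicographically. The count in (14) is therefore at least $\nu+q-1=m$.

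2. Let $S$ consist of $N$ numbers that are linearly independent over $\mathbb Q$. Two of the progressions $t+\tau\{0,\dots,q-1\}$ meet only if $(t-t')/\tau$ is an integer. By independence, this happens for at most one unordered pair $\{t,t'\}$. The two progressions of such a pair are different, so they cover at least $q+1$ points. The count is therefore at least $(N-1)q+1$, which is at least $m$ by (12).

Fix $d$ large enough for both sets. Together with Lemma 2, this gives a plant with $\nu_p=\nu$ and $\nu_a\le N$.

Finally, take its direct sum with the single-output plant $y^{(N)}=0$, whose forbidden sets are those with fewer than $N$ elements. This makes $\nu_a=N$. Since $N\le\nu\le m$, it changes neither $\nu_p$ nor $m$.

### 5.4 Main result

Sections 5.2 and 5.3 prove the two directions of the following statement.

**Theorem 3.** *Let $2\le N\le\nu\le m$ be integers. There is a plant with $\nu_a=N$, $\nu_p=\nu$ and minimal polynomial of degree $m$ if and only if*
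$$
\nu\le m+1-\Big\lceil\frac{m-1}{N-1}\Big\rceil . \tag{16}
$$
*The order and the number of outputs are unrestricted. When (16) holds, $A$ can be taken nilpotent.*

**Table 1.** Largest possible value of $\nu_p$.

| $m$ | 5 | 10 | 20 | 50 | 100 |
|---|---|---|---|---|---|
| $\nu_a=2$ | 2 | 2 | 2 | 2 | 2 |
| $\nu_a=3$ | 4 | 6 | 11 | 26 | 51 |
| $\nu_a=4$ | 4 | 8 | 14 | 34 | 68 |
| $\nu_a=5$ | 5 | 8 | 16 | 38 | 76 |

By transposition, the same theorem describes the number of impulses needed to reach every state of a multi-input system, at arbitrary and at equally spaced instants.

### 5.5 Influence of the outputs, the poles and the order

**Outputs.** An allowed set must supply at least $n$ scalar readings, so $\nu_p\le n\le p\,\nu_a$. A large ratio $\nu_p/\nu_a$ therefore requires many outputs.

**Poles.** The gap does not depend on the presence of Jordan blocks. Let $r\ge3$, and let $\mathcal F$ consist of the subsets of arithmetic progressions of $r$ terms. For each size, membership means that one of finitely many systems of homogeneous linear equations holds. Replace each equation $\ell=0$ by $e^{\ell}-1=0$, and form a product of sums of squares. Theorem 1 then gives a diagonalizable plant with real poles, $\nu_a=3$ and $\nu_p=r+1$.

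Some arithmetic relation among the poles is needed, however.

**Proposition 2.** *If the $n$ poles $\lambda_1,\dots,\lambda_n$ of a plant are linearly independent over $\mathbb Q$, then $\nu_p=\nu_a$.*

*Proof.* Put $N=\nu_a$. In a basis of eigenvectors, the matrix of $N$ samples has columns $v_j\otimes c_j$, where $v_j=(e^{\lambda_jt_i})_{i\le N}$ and $c_j\in\mathbb C^p$. For an allowed set, some $n\times n$ minor is nonzero. This minor is linear in each $v_j$.

The vectors $(1,z,\dots,z^{N-1})$ span $\mathbb C^N$. Putting $v_j=(1,z_j,\dots,z_j^{N-1})$ therefore turns the minor into a nonzero polynomial in $z_1,\dots,z_n$. With $z_j=e^{\lambda_jT}$, its monomials become exponentials with distinct exponents. Hence it is nonzero for some $T>0$. ∎

**Order.** Proposition 1 gives plants of arbitrarily large order with $\nu_a=3$ and $\nu_p>\sqrt{2n}/3$. In the opposite direction we have a bound for nilpotent dynamics.

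**Proposition 3.** *If $A$ is nilpotent and $\nu_a=3$, then $\nu_p=O(n^{2/3})$, with an absolute constant.*

*Proof.* Let $\{0,T,t^*\}$ be allowed, with $T>0$, and let $K$ be the space of states whose output vanishes at $0$ and $T$. The restriction of $Ce^{At}$ to $K$ is injective at $t=t^*$. It therefore has a maximal minor $\Delta(t)$ that is a nonzero polynomial of degree less than $n^2$.

Put $h=\lfloor(\nu_p-1)/2\rfloor$, and let $a/b\in(0,1)$ be a reduced fraction with $b\le h$. Some nonzero free output vanishes at the instants $iT/b$, $0\le i\le\nu_p-2$. Its shifts by $jT/b$, $0\le j\le\nu_p-2-b$, vanish at $0$, $aT/b$ and $T$. There are at least $h$ of them. They are independent by the argument after (11), because a nonzero polynomial has finitely many zeros.

Thus $\Delta$ has a zero of order at least $h$ at $aT/b$. The number of these fractions is asymptotic to $3h^2/\pi^2$. Hence $h^3=O(n^2)$. ∎

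## 6. Conclusions

For multi-output plants, the forbidden sampling sets of bounded size obey no rule beyond (F1)–(F3). On a clock grid their existence cannot be decided in general. Aperiodic sampling can shorten the input-output model by an unbounded factor relative to every constant period, and (16) is the exact limit in terms of the minimal polynomial.

Three questions are not settled here.

1. Oscillatory plants can have forbidden sets of unbounded size. Theorem 1 describes each truncation of such a family, but not the family as a whole.
2. In terms of the order, the largest $\nu_p$ for nilpotent plants with $\nu_a=3$ has only been placed between constant multiples of $n^{1/2}$ and $n^{2/3}$.
3. We do not know whether $\nu_p/\nu_a$ is unbounded when $A$ is a companion matrix, as in [1], and several outputs are measured.
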